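# Worst-Case EqWD: Sharp Modulation Bounds from Residual-Scale Paths

Claude

*Autonomous unpublished manuscript*

## Abstract

Equilibrium-Driven Weight Decay (EqWD) raises a base decay coefficient $\lambda_0$ with gain $\beta$, using a residual standardized by a floored exponential moving average (EMA). Its existing guarantee bounds the accumulated modulation through a logarithmic potential. We determine how much modulation can accumulate when the monitored ratio is an arbitrary nonnegative sequence and both EMA memories lie in $(0,1)$.

With the additive stabilizer set to zero, we compute the exact maximum of the summed modulation, and of the summed squared modulation, for every horizon and terminal scale. In the same setting, we consider any learning-rate schedule and any cap on the scale at or above the floor. Explicit convex programs give the worst-case excess over unit modulation within a factor of two. The factor tends to one as the cap grows, uniformly in the schedule, horizon and memory. All the upper bounds also hold with a positive stabilizer.

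For every stabilizer and every schedule with divergent sum, we then find the optimal long-run constant, both for bounded ratios and under any nondecreasing unbounded cap. In particular, for $\lambda_0\beta>0$, the learning-rate-weighted average coefficient is asymptotically at most $\lambda_0(1+\beta)$ for all bounded ratios if and only if the schedule's total variation is negligible relative to its sum.

## 1 Introduction

The shrinkage produced by an adaptive decay rule depends on its coefficients summed against the learning rates. EqWD (Anonymous, 2027) uses the coefficient $\lambda_t=\lambda_0(1+\beta q_t)$, where $q_t$ is a standardized deviation of a gradient-to-weight norm ratio. The main theorem of that paper bounds $\sum_t q_t^2$ and the time average of $\lambda_t$. It shows that the average is asymptotically at most $\lambda_0(1+\beta)$ when the residual scale grows subexponentially. An appendix extends the potential argument to nonincreasing learning rates.

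That argument does not identify the worst case. Its tangent inequality loses information whenever the scale moves above the floor. Its Cauchy–Schwarz step loses information whenever the modulation varies. Its weighted form charges all scale growth at the largest learning rate, which can overstate the excess modulation by an unbounded factor (§6). It also leaves open which schedules preserve the constant $1+\beta$, and what replaces this constant for the others.

We treat accumulated modulation as an extremal problem over paths of the residual scale. The floor is the main obstacle. Below it, the objective is concave in the scale. Above it, the objective is concave in the logarithm of the scale. Two comparison inequalities connect these regimes. One splits a path at the floor, and the other lifts the whole path above the floor while retaining a prescribed fraction of its excess modulation.

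Throughout, worst cases range over nonnegative ratio sequences and the EMA memories lie in $(0,1)$. Our contributions are:

1. **Exact accumulated modulation.** We bound $\sum_t q_t$ and $\sum_t q_t^2$ for every horizon and terminal scale. Both bounds are attained when the stabilizer is zero (Theorem 1).
2. **Two-sided bounds for every schedule.** With zero stabilizer and scale at most $e^L$ times its floor, $L\ge0$, we determine the worst-case weighted excess within a factor of two. For $L\ge e$, the factor is at most $L/(L-\log L)$ (Theorem 2).
3. **Optimal long-run constants.** For every stabilizer and every schedule with divergent sum, we identify the constant that replaces $1+\beta$ for bounded ratios and under growing caps (Theorem 3). We also give a necessary and sufficient condition for $1+\beta$ to remain valid, for prescribed growth rates of the scale ranging from bounded to exponential (Theorem 4).

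## 2 Background

Fix one parameter tensor, and let $r_0,r_1,\ldots\ge0$ be its observed ratios. EqWD starts from $\mu_0=r_0$ and $v_0=0$. For $t\ge1$, it computes

$$
\mu_t=a\mu_{t-1}+(1-a)r_t,\qquad e_t=r_t-\mu_t,\qquad v_t=bv_{t-1}+(1-b)e_t^2,
$$

$$
q_t=\frac{|e_t|}{\max(\sqrt{v_t},s)+\varepsilon},\qquad \lambda_t=\lambda_0(1+\beta q_t).
$$

We assume $0<a,b<1$, a floor $s>0$, a stabilizer $\varepsilon\ge0$, and $\lambda_0,\beta\ge0$. The omitted endpoints are degenerate: $a=0$ forces $q_t=0$, and $b=0$ forces $q_t\le1$. A *schedule* is a sequence of learning rates $\gamma_t\ge0$. Write

$$
x_t=\frac{v_t}{s^2},\qquad \tau=\frac b{1-b},\qquad \Gamma_T=\sum_{t=1}^T\gamma_t,
$$

and use $\wedge$ and $\vee$ for minimum and maximum.

Let $H(x)=x$ for $x\le1$ and $H(x)=1+\log x$ for $x>1$. Theorem 1 of Anonymous (2027) states that

$$
\sum_{t=1}^Tq_t^2\le\sum_{t=1}^T(x_t\wedge1)+\tau H(x_T),\qquad
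\frac1T\sum_{t=1}^T\lambda_t\le\lambda_0\left[1+\beta\sqrt{1+\frac{\tau H(x_T)}T}\right]. \tag{1}
$$

For a nonincreasing schedule and $x_t\le e^L$ with $L\ge0$, the scale-based bound in its Appendix A.4 is

$$
\sum_{t=1}^T\gamma_tq_t\le\sqrt{\Gamma_T\bigl[\Gamma_T+\tau\gamma_1(1+L)\bigr]}. \tag{2}
$$

## 3 Related Work

**Sums normalized by a moving average.** Logarithmic telescoping is standard in the analysis of adaptive optimizers. Défossez et al. (2022, Lemma 5.2) give its EMA form. Apart from (1) and (2), the closest result we know is Lemma 4.2 of Xie & Li (2024), which allows nonmonotone weights. Without momentum, and for $v_1>0$, it gives

$$
\left(\sum_{t=1}^T\frac{\gamma_t|e_t|}{\sqrt{v_t}}\right)^2\le\Gamma_T\left[\Gamma_T+\tau\gamma_1+\tau\sum_{t=2}^T(\gamma_t-\gamma_{t+1})\log\frac{v_t}{v_1}\right],
$$

where $\gamma_{T+1}$ is read as zero. This bound and (2) both weight the potential by the schedule itself. We optimize that weighting and prove matching lower bounds. Xie and Li also allow momentum in the numerator, which is absent from EqWD and from our analysis.

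Recent work studies RMSprop convergence with constants uniform in the memory and stabilizer (Dereich & Jentzen, 2026), and the effect of schedules on Adam's margin bias (Gronich & Vardi, 2026). Those results concern optimization dynamics rather than the extremal sums considered here.

**Convex control.** Above the floor, our problem is a storage-control problem with a concave reward. Its Lagrangian theory is known (Cruise et al., 2014), and the dual resembles total-variation denoising (Rudin et al., 1992). Our splitting inequality is a lattice inequality of the kind studied by Topkis (1978). What we add is the reduction of the floored problem to convex programs, with uniform control of the loss.

**Summability and approximation.** The condition $\sum_{t<T}|\gamma_{t+1}-\gamma_t|=o(\Gamma_T)$ is Lorentz's (1948) strong-regularity condition, specialized to weighted means. Our extension to growing scales follows the classical idea of comparing a $K$-functional with a modulus of smoothness (DeVore & Lorentz, 1993). We prove the comparison we need directly.

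## 4 Residual-Scale Paths

Call a pair $(u,x)$ *admissible* if $u\ge0$ and $x\ge bu$. A *path* is a sequence with $x_0=0$ whose consecutive pairs are admissible. Define $Q\ge0$ by

$$
Q(u,x)^2=\frac{x-bu}{(1-b)(x\vee1)}=(x\wedge1)+\tau\frac{x-u}{x\vee1}, \tag{3}
$$

and put $Q_t=Q(x_{t-1},x_t)$. Every ratio sequence produces a path, and

$$
q_t=\frac{Q_t}{1+\varepsilon/(s\sqrt{x_t\vee1})},\qquad\text{so}\qquad \frac{Q_t}{1+\varepsilon/s}\le q_t\le Q_t. \tag{4}
$$

We treat the powers $p\in\{1,2\}$ together and usually suppress the dependence on $p$. Define

$$
E(u,x)=Q(u,x)^p-1,\qquad \Phi_p(\delta)=\bigl[1+\tau(1-e^{-\delta})\bigr]^{p/2}\quad(\delta\ge\log b).
$$

The function $\Phi_p$ is increasing and strictly concave, with values in $[0,1+\tau]$. It satisfies $\Phi_p(0)=1$ and $\Phi_p'(0)=c_p:=p\tau/2$. Equation (3) gives

$$
Q(u,x)^p=\Phi_p\bigl(\log(x/u)\bigr)\qquad(u>0,\ x\ge1). \tag{5}
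$$

## 5 Theoretical Analysis

We first reduce the problem to paths and control their crossings of the floor. Complete proofs of all statements in this section appear in Appendix A.

**Proposition 1 (Path realization).** *Every finite or infinite path is produced by a nonnegative ratio sequence. Every bounded path is produced by a bounded ratio sequence, and bounded ratios produce bounded paths.*

*Proof sketch.* The path prescribes only $|e_t|$. The sign of $e_t$ can be chosen to keep the ratio in range.

For $0<\theta<1$, define

$$
X_\theta(x)=\begin{cases}1-\theta+\theta x,&x\le1,\\ x^\theta,&x>1,\end{cases}\qquad Y_\theta(x)=\log\frac{X_\theta(x)}{1-\theta}.
$$

**Proposition 2 (Splitting and lifting).** *Let $(u,x)$ be admissible. Then $(u\wedge1,x\wedge1)$ and $(u\vee1,x\vee1)$ are admissible, and*

$$
E(u,x)\le E(u\wedge1,x\wedge1)+E(u\vee1,x\vee1). \tag{6}
$$

*For every $0<\theta<1$, we also have $Y_\theta(x)-Y_\theta(u)\ge\log b$ and*

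$$
\theta E(u,x)\le\Phi_p\bigl(Y_\theta(x)-Y_\theta(u)\bigr)-1. \tag{7}
$$

*Proof sketch.* For $p=2$, both inequalities follow from (3) by separating the two sides of the floor. Concavity of the square root gives $p=1$.

As $\theta\to0$, the function $Y_\theta/\theta$ tends to the potential $H$ in (1). Our sharp estimates use the opposite end of this family, with $\theta$ close to one.

### 5.1 Exact finite-horizon bounds

Let $M_p(T,V)$ be the maximum of $\sum_{t=1}^TQ_t^p$ over paths with $x_T=V$. Put $G_1(V)=V\wedge1$, and for $T\ge2$ put

$$
G_T(V)=\begin{cases}V,&V\le1,\\ 1+(T-1)\bigl(1-V^{-1/(T-1)}\bigr),&V>1.\end{cases}
$$

For $u,x\in[0,1]$ and $n\ge1$, the *arc* from $u$ to $x$ is the sequence

$$
\xi_j=b^ju+(x-b^nu)\frac{b^j(1-b^j)}{b^n(1-b^n)},\qquad 0\le j\le n.
$$

If $x\ge b^nu$ and every $\xi_j\le1$, set

$$
A_n(u,x)=\frac{\sqrt{b(b^{-n}-1)(x-b^nu)}}{1-b}.
$$

Otherwise set $A_n(u,x)=-\infty$. An empty maximum also equals $-\infty$.

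**Theorem 1 (Exact accumulated modulation).** *For every ratio sequence, every $\varepsilon\ge0$ and every $T\ge1$,*

$$
\sum_{t=1}^Tq_t^2\le\sum_{t=1}^T(x_t\wedge1)+\tau G_T(x_T)\le M_2(T,x_T),\qquad
\frac1T\sum_{t=1}^T\lambda_t\le\lambda_0\left[1+\beta\frac{M_1(T,x_T)}T\right]. \tag{8}
$$

*When $\varepsilon=0$, each bound is attained for every $T$ and every value of $x_T$. The extremal values are as follows.*

*(a) For all $V\ge0$,*

$$
M_2(T,V)=\sum_{j=0}^{T-1}\min\{1,Vb^{-j}\}+\tau G_T(V).
$$

*(b) For $0\le V\le1$,*

$$
M_1(T,V)=\max\Bigl\{A_T(0,V),\ \max_{k,n\ge1,\ k+n\le T}\bigl[A_k(0,1)+T-k-n+A_n(1,V)\bigr]\Bigr\}.
$$

*(c) For $V>1$, we have $M_1(1,V)=(1-b)^{-1/2}$ and, for $T\ge2$,*

$$
M_1(T,V)=\max_{\substack{1\le k<T,\ 0<u\le1\\ u^{T-k-1}V\ge1}}\left\{A_k(0,u)+(T-k)\,\Phi_1\!\left(\frac{\log(V/u)}{T-k}\right)\right\}.
$$

*Proof sketch.* Part (a) follows by induction and the arithmetic–geometric mean inequality. For (b) and (c), splitting removes unnecessary crossings of the floor. Concavity then identifies each remaining piece as an arc or a geometric progression.

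We have $G_T\le H$, with strict inequality above the floor, and $M_1\le\sqrt{TM_2}$. Thus (8) implies (1). For $\varepsilon>0$, Equation (4) shows that $M_p$ is attained within the factor $(1+\varepsilon/s)^p$. The experiments of Anonymous (2027) use $\varepsilon/s\le10^{-4}$.

### 5.2 Arbitrary learning-rate schedules

For $L\ge0$, define the worst-case excess

$$
W_T(L)=\max\left\{\sum_{t=1}^T\gamma_t(Q_t^p-1):\ x\text{ is a path with }x_t\le e^L\text{ for all }t\le T\right\}.
$$

For $p=1$, the additional decay exposure under this cap satisfies

$$
\sum_{t=1}^T\gamma_t(\lambda_t-\lambda_0)\le\lambda_0\beta\,[\Gamma_T+W_T(L)],
$$

and equality is attainable when $\varepsilon=0$.

Two quantities describe $W_T$. The first accounts for motion above the floor. For $\gamma,\pi\ge0$, let

$$
J(\gamma,\pi)=\sup_{\delta\ge\log b}\bigl\{\gamma(\Phi_p(\delta)-1)-c_p\pi\delta\bigr\}.
$$

This function is explicit. For positive arguments, differentiation shows that the maximizer satisfies

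$$
e^{-\delta}=\frac{2\pi}{b\pi+\sqrt{b^2\pi^2+4(1-b)\gamma^2}}\quad(p=1),\qquad e^{-\delta}=\min\left\{\frac\pi\gamma,\frac1b\right\}\quad(p=2).
$$

An *envelope* is a nonnegative nondecreasing sequence $L=(L_t)$, and a number is read as a constant envelope. With $\pi_{T+1}=0$, define

$$
K_T(L)=\min_{\pi_1,\ldots,\pi_T\ge0}\left\{\sum_{t=1}^TJ(\gamma_t,\pi_t)+c_p\sum_{t=1}^TL_t(\pi_t-\pi_{t+1})_+\right\}. \tag{9}
$$

This convex program approximates the schedule by a sequence $\pi$ and charges for each decrease of $\pi$.

The second quantity accounts for motion below the floor. With $\hat\gamma_t=\max_{t\le j\le T}b^{j-t}\gamma_j$, set

$$
B_T=\begin{cases}\displaystyle\frac12\inf\left\{\tau\pi_1+\sum_{t=1}^T\frac{(\gamma_t-\pi_t)^2}{\pi_t}:\ \pi_t>0,\ \pi_t\ge b\pi_{t+1}\ \ (t\le T)\right\},&p=1,\\[3mm]
\displaystyle\tau\hat\gamma_1+\sum_{t=1}^T(\hat\gamma_t-\gamma_t),&p=2.\end{cases}
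$$

**Theorem 2 (Worst-case weighted excess).** *Let $p\in\{1,2\}$, $T\ge1$, and let $L\ge0$ be constant.*

*(a) For every schedule, $W_T(0)=B_T$ and*

$$
\max\{B_T,K_T(L)\}\le W_T(L)\le B_T+K_T(L).
$$

*(b) For every schedule and $L\ge e$,*

$$
K_T(L)\le W_T(L)\le\frac L{L-\log L}\,K_T(L).
$$

*(c) If $p=2$ and $\gamma_t\ge b\gamma_{t+1}$ for all $t<T$, then $W_T(L)=\tau\gamma_1+K'$. Here $K'$ is the value of (9) for the schedule $(\gamma_2,\ldots,\gamma_T)$, and $K'=0$ if $T=1$.*

*(d) If the schedule is first nondecreasing and then nonincreasing, then*

$$
K_T(L)=\min_{\omega\ge0}\Bigl\{c_pL\omega+\sum_{t\le T:\ \gamma_t>\omega}J(\gamma_t,\omega)\Bigr\}.
$$

*Proof sketch.* Duality identifies $B_T$ and $K_T$ with the exact values below and above the floor. Splitting gives (a) and (c), and lifting gives (b). For (d), an optimal $\pi$ truncates the schedule at one level.

The factors in (a) and (b) do not depend on the schedule, the horizon or the memories. Part (d) reduces the computation of $K_T$ for any warm-up followed by decay to a convex problem in one variable.

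### 5.3 Long-run modulation

Suppose that $\Gamma_T\to\infty$, and define

$$
\bar q_p=\limsup_{T\to\infty}\frac1{\Gamma_T}\sum_{t=1}^T\gamma_tq_t^p,\qquad \kappa(L)=\limsup_{T\to\infty}\frac{K_T(L)}{\Gamma_T}.
$$

The weighted average coefficient has upper limit $\lambda_0(1+\beta\bar q_1)$.

**Theorem 3 (Optimal long-run constant).** *Let $p\in\{1,2\}$, $\varepsilon\ge0$ and $\Gamma_T\to\infty$.*

*(a) For every envelope with $L_t\to\infty$, the maximum of $\bar q_p$ over ratio sequences satisfying $x_t\le e^{L_t}$ for all $t$ is $1+\kappa(L)$.*

*(b) The supremum of $\bar q_p$ over bounded ratio sequences is $1+\sup_L\kappa(L)$, where $L$ ranges over nonnegative constants.*

*Proof sketch.* Lifting with $\theta\to1$ gives the upper bounds. For the lower bounds, we join finite-horizon maximizers along rapidly increasing horizons. Raising their scales removes the effect of the stabilizer.

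We next decide when the constant is one. Let $\ell_t$ be positive integers with $\ell_t\le\ell_{t+1}\le\ell_t+1$. Partition time into blocks $I_j=\{t_j,\ldots,t_{j+1}-1\}$, where $t_1=1$ and $t_{j+1}=t_j+\ell_{t_j}$. The oscillation of the truncated schedule on adjacent blocks is

$$
\Omega_T=\sum_{j\ge1}\ \min_{m\in\mathbb R}\sum_{t\in I_j\cup I_{j+1}}\bigl|\gamma_t\mathbf 1_{\{t\le T\}}-m\bigr|. \tag{10}
$$

**Theorem 4 (Schedule criterion).** *Let $\varepsilon\ge0$, $\lambda_0\beta>0$ and $\Gamma_T\to\infty$, and let $\ell$ be as above. The bound*

$$
\limsup_{T\to\infty}\frac1{\Gamma_T}\sum_{t=1}^T\gamma_t\lambda_t\le\lambda_0(1+\beta) \tag{11}
$$

*holds for every ratio sequence with $H(x_t)=O(\ell_t)$ if and only if $\Omega_T=o(\Gamma_T)$. It holds for every bounded ratio sequence if and only if*

$$
\sum_{t<T}|\gamma_{t+1}-\gamma_t|=o(\Gamma_T). \tag{12}
$$

*Proof sketch.* If the oscillation is small, block medians give a good choice of $\pi$ in (9). Otherwise, the scale can grow at the larger learning rates of each window and shrink at the smaller ones. This produces a first-order gain at a second-order cost.

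## 6 Examples

These examples compare the results with (1) and (2) by direct calculation.

**The initial transient.** Take $V=1$. As $T\to\infty$, the bound (1) allows $\sum_tq_t-T$ to approach $\tau/2$. Since $A_n(1,1)\le n$, with equality at $n=1$, Theorem 1(b) gives the exact limit $\max_k[A_k(0,1)-k]$ for $M_1(T,1)-T$. The arc from $0$ to $1$ stays at or below the floor exactly when $b^{k-1}(1+b)\ge1$. Substituting $z=(1-b)k$ yields

$$
\lim_{b\to1}(1-b)\max_k[A_k(0,1)-k]=\max_{0\le z\le\log2}\bigl(\sqrt{e^z-1}-z\bigr)=1-\log2.
$$

The leading constant for long memory is therefore about $0.307$, rather than $1/2$.

**Inverse-square-root decay.** Let $p=1$, $\gamma_t=t^{-1/2}$, $L\ge e$ and $N=\tau L\ge1$. As $T\to\infty$, the excess allowed by (2) tends to $\tau(1+L)/2>N/2$. Choose $\omega=N^{-1/2}$ in Theorem 2(d). Equation (13) below gives $J(\gamma_t,\omega)\le\sqrt N/(2t)$ for $t<N$. Hence, for every $T$,

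$$
W_T(L)\le2K_T(L)\le\sqrt N\,(2+\log N).
$$

The improvement is unbounded even among nonincreasing schedules.

**Periodic schedules.** For a nonzero schedule of period $P$, the constant in Theorem 3(b) is

$$
1+\frac1{\Gamma_P}\min_{\pi\ge0}\sum_{t=1}^PJ(\gamma_t,\pi).
$$

A constant $\pi$ in (9) gives the upper bound. By the duality stated in Appendix A.4, the minimum equals the maximum of $\sum_{t\le P}\gamma_t(\Phi_p(\delta_t)-1)$ subject to $\sum_{t\le P}\delta_t=0$. Repeating optimal increments after an initial upward shift gives the lower bound through Lemma 1.

For $p=2$, suppose the rates are positive, with arithmetic mean $\bar\gamma$ and geometric mean $g\le\min_t\gamma_t/b$. The choices $\pi=g$ and $\delta_t=\log(\gamma_t/g)$ give equal values, so the constant is $1+\tau(1-g/\bar\gamma)$.

**The order of the gap.** Let $p=2$, $\gamma_1=L\ge e$, and $\gamma_t=1$ for $t\ge2$. The path $x_t=e^{L(t-1)/(T-1)}$, $t\ge1$, has excess tending to $2\tau L$. The choice $\pi_t=1$ gives $K_T(L)\le\tau(2L-1-\log L)$. For large $T$, we obtain $W_T/K_T\ge1+(\log L)/(2L)$. The order $(\log L)/L$ in Theorem 2(b) is thus optimal for this comparison.

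## 7 Discussion

The upper bounds apply to every training trajectory that meets the stated scale conditions, whatever the loss or base optimizer. The lower bounds range over ratio sequences, as does the sharpness example of Anonymous (2027). We do not claim that a particular network generates the extremal sequences.

At finite horizons, exactness and the factors in Theorem 2 describe the controller with $\varepsilon=0$. For positive $\varepsilon$, Equation (4) gives a relative error in the total modulation, rather than in its excess. Theorems 3 and 4 have no such restriction. An exact formula for $W_T(L)$ covering all schedules and all finite caps remains open.

## 8 Conclusion

Splitting and lifting reduce the floored EMA problem to concave maximization. They give exact unweighted bounds at zero stabilizer and uniform two-sided estimates for arbitrary schedules. For schedules with divergent sum, they also determine the optimal long-run constant and show when learning-rate oscillation can sustain decay above $\lambda_0(1+\beta)$.

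## References

Anonymous. EqWD: Bounded weight decay from standardized ratio deviations. Under review at ICLR, 2027.

James Cruise, Lisa Flatley, Richard Gibbens, and Stan Zachary. Optimal control of storage incorporating market impact and with energy applications. arXiv:1406.3653, 2014.

Alexandre Défossez, Léon Bottou, Francis Bach, and Nicolas Usunier. A simple convergence proof of Adam and Adagrad. *Transactions on Machine Learning Research*, 2022. arXiv:2003.02395.

Steffen Dereich and Arnulf Jentzen. Convergence rates for the RMSprop optimizer with full control of the hyperparameters. arXiv:2608.30382, 2026.

Ronald A. DeVore and George G. Lorentz. *Constructive Approximation*. Springer, 1993.

Eitan Gronich and Gal Vardi. Watch your step: Adam's margin maximization bias depends on the learning rate schedule. arXiv:2611.01929, 2026.

George G. Lorentz. A contribution to the theory of divergent sequences. *Acta Mathematica*, 80:167–190, 1948.

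R. Tyrrell Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

Leonid I. Rudin, Stanley Osher, and Emad Fatemi. Nonlinear total variation based noise removal algorithms. *Physica D*, 60:259–268, 1992.

Donald M. Topkis. Minimizing a submodular function on a lattice. *Operations Research*, 26:305–321, 1978.

Shuo Xie and Zhiyuan Li. Implicit bias of AdamW: $\ell_\infty$ norm constrained optimization. In *International Conference on Machine Learning*, 2024. arXiv:2404.04454.

## A Proofs of the Guarantees

### A.1 Path realization

*Proof of Proposition 1.* The mean update gives $e_t=a(r_t-\mu_{t-1})$. Given a path, put $r_0=0$ and

$$
d_t=\frac sa\sqrt{\frac{x_t-bx_{t-1}}{1-b}},\qquad r_t=\begin{cases}\mu_{t-1}-d_t,&\mu_{t-1}\ge d_t,\\ \mu_{t-1}+d_t,&\mu_{t-1}<d_t.\end{cases}
$$

Then $|e_t|=ad_t$, so $v_t=s^2x_t$ by induction. Also $0\le r_t\le\max\{\mu_{t-1},2d_t\}$. Since $\mu_{t-1}$ is an average of earlier ratios, $r_t\le2\max_{j\le t}d_j$. This is bounded if the path is bounded.

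Conversely, $0\le r_t\le R$ for all $t$ implies $|e_t|\le R$ and $v_t\le R^2$. □

### A.2 Splitting and lifting

*Proof of Proposition 2.* Taking minima and maxima in $x\ge bu$ and $1\ge b$ shows that both split pairs are admissible. If $u,x\le1$ or $u,x\ge1$, then (6) is an equality because $E(1,1)=0$.

Otherwise the split pairs are $(u,1)$ and $(1,x)$. Set $z=Q(u,1)^2-1$ and $z'=Q(1,x)^2-1$. If $u<1<x$, then $z,z'>0$ and

$$
Q(u,x)^2-1=\tau(1-u/x)\le\tau(1-u)+\tau(1-1/x)=z+z'.
$$

If $x<1<u$, then $z,z'<0$ and

$$
Q(u,x)^2-1=\tau(1-u)+(1+\tau)(x-1)=z+z'.
$$

In both cases $z+z'\ge-1$. The function $f(z)=(1+z)^{p/2}-1$ is increasing and concave, with $f(0)=0$. Since $z$ and $z'$ have the same sign, $f(z)\ge\frac z{z+z'}f(z+z')$, and likewise for $z'$. Adding these inequalities gives $E(u,x)\le f(z+z')\le f(z)+f(z')$, which is (6).

For the lift, write $X=X_\theta$. This function is positive, increasing, concave and continuously differentiable. Hence $X(x)\ge X(bu)\ge bX(u)$, so $\delta=Y_\theta(x)-Y_\theta(u)\ge\log b$. The tangent inequality at $x$ gives

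$$
\Phi_2(\delta)-1=\tau\frac{X(x)-X(u)}{X(x)}\ge\tau(x-u)\frac{X'(x)}{X(x)}.
$$

If $x\ge1$, the right side equals $\theta(Q(u,x)^2-1)$. If $x<1$, it equals $\theta\tau(x-u)/X(x)$. Using $1-X(x)=\theta(1-x)$ and (3), we then have

$$
\frac{\tau(x-u)}{X(x)}-\bigl(Q(u,x)^2-1\bigr)=\frac{1-x}{X(x)}\bigl(1-\theta+\theta Q(u,x)^2\bigr)\ge0.
$$

Thus $\Phi_2(\delta)\ge1-\theta+\theta Q(u,x)^2$ in both cases. Concavity of the square root gives $\Phi_1(\delta)\ge1-\theta+\theta Q(u,x)$. This proves (7). □

### A.3 Exact accumulated modulation

*Proof of Theorem 1.* Paths ending at $V$ satisfy $0\le x_t\le Vb^{t-T}$. They form a compact set, so maximizers exist. By (4) and Proposition 1, it suffices to prove the statements for $Q_t$.

**Squared modulation.** We claim that, for $n\ge1$ and $u,x\ge0$,

$$
G_n(u)+\frac{x-u}{x\vee1}\le G_{n+1}(x).
$$

For $x\le1$, this follows from $G_n(u)\le H(u)\le u$. For $x>1$, the left side increases with $u$ on $[0,1]$, so we may assume $u\ge1$. If $n=1$, it equals $2-u/x\le G_2(x)$. If $n\ge2$, the arithmetic–geometric mean inequality bounds it by

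$$
n+1-\left[(n-1)u^{-1/(n-1)}+\frac ux\right]\le n+1-nx^{-1/n}=G_{n+1}(x).
$$

Since $x_1/(x_1\vee1)=G_1(x_1)$, induction gives $\sum_{t\le T}(x_t-x_{t-1})/(x_t\vee1)\le G_T(x_T)$. Summing (3) and using $x_t\le Vb^{t-T}$ yields

$$
\sum_{t=1}^TQ_t^2\le\sum_{t=1}^T(x_t\wedge1)+\tau G_T(V)\le\sum_{j=0}^{T-1}\min\{1,Vb^{-j}\}+\tau G_T(V).
$$

Both inequalities are equalities when $T=1$. For $T\ge2$, they are equalities for the following choice of $x_1,\ldots,x_T$:

$$
x_t=\min\{1,Vb^{t-T}\}\quad(V\le1),\qquad x_t=V^{(t-1)/(T-1)}\quad(V>1).
$$

This proves (a) and the first chain in (8).

**Loops.** Now let $p=1$. A piece that starts and ends at $1$ and stays on one side of the floor has total excess at most zero. Above the floor, this follows from (5) and $\Phi_1(\delta)-1\le c_1\delta$. Below the floor, (3) gives $\sum(Q_t^2-1)=\sum(x_t-1)\le0$, and $Q_t-1\le(Q_t^2-1)/2$.

**Arcs.** Consider an $n$-step piece of a maximizer, indexed by $j=0,\ldots,n$, with endpoints $u,x\le1$ and interior values strictly below $1$. Put $z_j=x_j-bx_{j-1}\ge0$. Then $\sum_{j=1}^nb^{n-j}z_j=x-b^nu$. By Cauchy–Schwarz, the contribution of the piece satisfies

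$$
\sum_{j=1}^n\sqrt{\frac{z_j}{1-b}}\le\sqrt{\frac{x-b^nu}{1-b}\sum_{j=1}^nb^{j-n}}=\frac{\sqrt{b(b^{-n}-1)(x-b^nu)}}{1-b}.
$$

Equality holds exactly when $z_j$ is proportional to $b^{2j}$, which describes the arc. If the piece were not the arc, a sufficiently small move along the segment toward the arc would preserve admissibility and keep the interior values below $1$. By concavity, it would strictly increase the sum. Hence the piece is the arc and contributes $A_n(u,x)$.

**Terminal scale $V\le1$.** Each finite candidate in (b) is realized by one arc, or by two arcs joined by a constant piece at $1$.

Conversely, take a maximizer $x$. The sequence $x\vee1$ is a loop, so (6) shows that $x\wedge1$ is also a maximizer. Replace $x$ by it. If no interior value equals $1$, the path is an arc. Otherwise, let $k$ and $T-n$ be the first and last interior indices with value $1$. The outer pieces are arcs, and the middle loop contributes at most $T-k-n$. This proves (b).

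**Terminal scale $V>1$.** The case $T=1$ follows from (3), so let $T\ge2$. Each finite candidate in (c) is realized by an arc followed by $x_{k+j}=u(V/u)^{j/(T-k)}$. The condition $u^{T-k-1}V\ge1$ says that $x_{k+1}\ge1$, so (5) applies to this second piece.

Conversely, take a maximizer and let $m$ be its first index with $x_m\ge1$. On $[m,T]$, the sequence $x\wedge1$ is a loop. By (6), we may replace $x_t$ with $x_t\vee1$ there. If $m<T$, Jensen's inequality lets us also take $\log x_t$ affine on $[m,T]$. Then $x_t>1$ for all $t>m$. Three cases remain.

1. If $x_m=1$, the path is the candidate with $k=m$ and $u=1$.
2. If $x_m>1$ and $x_{m-1}>0$, put $k=m-1\ge1$ and $u=x_k$. The first $k$ steps form an arc. The other terms have the form (5), and all values after time $k$ exceed $1$. Unless their logarithmic increments are equal, a small move toward equal increments is admissible and increases the sum, by strict concavity. The path is therefore a candidate in (c).
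3. If $x_m>1$ and $x_{m-1}=0$, all earlier values are zero. For $m\ge2$, deleting the first step and appending a step from $V$ to $V$ increases the sum by one. For $m=1$, lowering $x_1$ to $1$ preserves $Q_1$ and strictly increases $Q_2$. Both conclusions contradict maximality.

This proves (c). The second bound in (8) follows from the definition of $M_1$ and $\lambda_t=\lambda_0(1+\beta q_t)$. □

### A.4 Learning-rate-weighted modulation

We use the following form of Lagrange duality (Rockafellar, 1970, Theorem 28.2). Consider maximizing a finite concave function on a convex subset of $\mathbb R^n$, subject to finitely many affine constraints. Suppose the value is finite and a feasible point lies in the relative interior of the set. Then there are multipliers for which the supremum of the Lagrangian equals the value.

We also need bounds on $J$. The expression in its definition equals

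$$
(\gamma-\pi)(\Phi_p(\delta)-1)+\pi(\Phi_p(\delta)-1-c_p\delta),
$$

whose second term is nonpositive. For $p=1$, the inequality $\tau\delta\ge\Phi_1(\delta)^2-1$ also bounds it by $\gamma(\Phi_1-1)-\pi(\Phi_1^2-1)/2$. Taking $\delta=0$ for the lower bound, we obtain

$$
0\le J(\gamma,\pi)\le(1+\tau)|\gamma-\pi|,\qquad J(\gamma,\pi)\le\frac{(\gamma-\pi)^2}{2\pi}\quad(p=1,\ \pi>0). \tag{13}
$$

**Lemma 1 (Value above the floor).** *For every envelope $L$,*

$$
K_T(L)=\max\left\{\sum_{t=1}^T\gamma_t\bigl[\Phi_p(y_t-y_{t-1})-1\bigr]:\ y_0=0,\ 0\le y_t\le L_t,\ y_t-y_{t-1}\ge\log b\right\}. \tag{14}
$$

*Proof.* The maximum exists by compactness. Use variables $(\delta,y)\in[\log b,\infty)^T\times\prod_t[0,L_t]$ with constraints $\delta_t=y_t-y_{t-1}$. The choice $y_t=L_t/2$ gives a feasible point in the relative interior. With multipliers $c_p\pi_t$, the Lagrangian is

$$
\sum_{t=1}^T\bigl[\gamma_t(\Phi_p(\delta_t)-1)-c_p\pi_t\delta_t\bigr]+c_p\sum_{t=1}^Ty_t(\pi_t-\pi_{t+1}).
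$$

Its supremum is infinite if some $\pi_t<0$. Otherwise it equals the objective in (9). Duality proves the claim. □

*Proof of Theorem 2.* **(a)** We first compute $W_T(0)$. Below the floor, put $z_t=Q_t^2\ge0$. The constraints become

$$
x_t=(1-b)\sum_{j\le t}b^{t-j}z_j\le1,
$$

and $z_t\equiv1/2$ is an interior feasible point. Parameterize their nonnegative multipliers as $p(\pi_t-b\pi_{t+1})/(2(1-b))$, with $\pi_{T+1}=0$. Duality gives

$$
W_T(0)=\min_{\pi_t\ge b\pi_{t+1}}\left\{c_p\pi_1+\sum_{t=1}^T\sup_{z\ge0}\Bigl[\gamma_t(z^{p/2}-1)-\frac p2\pi_t(z-1)\Bigr]\right\}.
$$

For $p=2$, the inner supremum is $\pi_t-\gamma_t$ if $\pi_t\ge\gamma_t$, and is infinite otherwise. The smallest feasible sequence dominating $\gamma$ is $\hat\gamma$.

For $p=1$ and $\pi_t>0$, the inner supremum is $(\gamma_t-\pi_t)^2/(2\pi_t)$. A zero $\pi_t$ has finite cost only when $\gamma_t=0$. That case is a limit of positive feasible sequences, obtained by adding a small constant to $\pi_1,\ldots,\pi_T$. Thus $W_T(0)=B_T$ for both powers, and $W_T(L)\ge B_T$.

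Next, let $y$ maximize (14), and put $x_t=e^{y_t}$ for $t\ge1$. Then $Q_1^p=(1+\tau)^{p/2}\ge\Phi_p(y_1)$, and all later terms agree with (14). Hence $W_T(L)\ge K_T(L)$.

For the upper bound, multiply (6) by $\gamma_t$ and sum. The path $x\wedge1$ contributes at most $B_T$. The sequence $y_t=\log(x_t\vee1)$ is feasible in (14), so $x\vee1$ contributes at most $K_T(L)$.

**(b)** Take $\theta=1-(\log L)/L$. Then $Y_\theta(0)=0$ and $Y_\theta(e^L)=L-\log\log L\le L$. By Proposition 2, $y_t=Y_\theta(x_t)$ is feasible in (14) for every path bounded by $e^L$. Summing (7) with weights $\gamma_t$ gives $\theta W_T(L)\le K_T(L)$.

**(c)** The hypothesis gives $\hat\gamma=\gamma$, so $B_T=\tau\gamma_1$. Use the identity $E(0,x_1)=E(0,x_1\wedge1)$ at the first step, and (6) afterward. The total excess is at most

$$
B_T+\sum_{t=2}^T\gamma_tE(x_{t-1}\vee1,x_t\vee1).
$$

Lowering $x_1\vee1$ to $1$ preserves admissibility and cannot decrease this sum. By Lemma 1, the sum is therefore at most $K'$. Equality is attained by taking $x_1=1$ and following a maximizer for $K'$.

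**(d)** The function $J(\gamma,\cdot)$ is convex, nonnegative and zero at $\gamma$, so it is nonincreasing on $[0,\gamma]$. Given $\pi$, put $\omega=\max_t\pi_t$. Then $\sum_t(\pi_t-\pi_{t+1})_+\ge\omega$, and $J(\gamma_t,\pi_t)\ge J(\gamma_t,\omega)$ whenever $\gamma_t>\omega$. This proves the lower bound on $K_T(L)$.

Conversely, $\pi_t=\gamma_t\wedge\omega$ rises and then falls, so its total decrease is at most $\omega$. Substitution in (9) proves the upper bound. □

### A.5 Long-run constants

*Proof of Theorem 3.* **Upper bounds.** In (a), fix $0<\theta<1$. For all sufficiently large $t$,

$$
Y_\theta(x_t)\le\theta L_t-\log(1-\theta)\le L_t.
$$

Put $y_0=0$ and $y_t=Y_\theta(x_t)\wedge L_t$. Because $L$ is nondecreasing, its increments are still at least $\log b$, so $y$ is feasible in (14). It differs from $Y_\theta(x_t)$ at only finitely many times. Equations (4) and (7) give

$$
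\theta\sum_{t=1}^T\gamma_t(q_t^p-1)\le K_T(L)+O(1).
$$

Divide by $\Gamma_T$, let $T\to\infty$, and then let $\theta\to1$.

In (b), a bounded ratio sequence satisfies $x_t\le e^L$ for every sufficiently large constant $L$. Theorem 2(b) gives $\bar q_p\le1+L\kappa(L)/(L-\log L)$. Let $L\to\infty$.

**Lower bounds.** Lemma 1 gives $0\le\kappa(L)\le\tau$. We construct a path in stages $j=2,3,\ldots$, starting at $T_1=0$. In (a), put $\theta_j=1-1/j$ and $h_j=j$. In (b), fix constants $L,h\ge0$ and put $\theta_j=1$ and $h_j=h$.

After time $T_{j-1}$, let $x_t=bx_{t-1}$ until a time $S_j>T_{j-1}$ with $x_{S_j}\le1$. In (a), also require $L_{S_j}\ge j^2$. Choose $T_j>S_j+1$ such that

$$
\Gamma_{S_j+1}\le\Gamma_{T_j}/j,\qquad K_{T_j}(L)\ge(\kappa(L)-1/j)\Gamma_{T_j}.
$$

Let $y$ maximize (14) at horizon $T_j$, and set

$$
x_t=\exp(h_j+\theta_jy_t),\qquad S_j<t\le T_j.
$$

All steps are admissible. In (a), the path respects the envelope because $j+(1-1/j)L_t\le L_t$ whenever $L_t\ge j^2$. In (b), it is bounded by $e^{h+L}$. Proposition 1 supplies the required ratio sequence in either case.

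For $S_j+1<t\le T_j$, concavity gives

$$
Q_t^p\ge1+\theta_j\bigl[\Phi_p(y_t-y_{t-1})-1\bigr].
$$

The right side is at most $1+\tau$ at every $t\le T_j$, including the omitted early times. Equation (4) therefore yields

$$
\sum_{t=1}^{T_j}\gamma_tq_t^p\ge\left(1+\frac\varepsilon se^{-h_j/2}\right)^{-p}\bigl[\Gamma_{T_j}+\theta_jK_{T_j}(L)-(1+\tau)\Gamma_{S_j+1}\bigr].
$$

Divide by $\Gamma_{T_j}$ and let $j\to\infty$. In (a), this gives $\bar q_p\ge1+\kappa(L)$. In (b), it gives $\bar q_p\ge(1+\varepsilon e^{-h/2}/s)^{-p}(1+\kappa(L))$. Taking the supremum over $h$ and $L$ completes the proof. □

### A.6 Schedule criterion

*Proof of Theorem 4.* Take $p=1$, so that (11) means $\bar q_1\le1$. Put $n_j=|I_j|$ and $U_j=I_j\cup I_{j+1}$. The assumptions on $\ell$ give

$$
n_j\le\ell_t\le n_{j+1}\le2n_j\qquad(t\in I_j).
$$

For fixed $T$, write $\gamma_t^T=\gamma_t\mathbf 1_{\{t\le T\}}$. Let $\Omega_{T,j}$ be the $j$-th term of (10). It is attained at a median $m_j\ge0$, and $m_j=0$ for all large $j$.

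**Sufficiency.** Set $\pi_t=m_j$ on $I_j$. Then $\sum_t|\gamma_t^T-\pi_t|\le\Omega_T$. The triangle inequality on $I_{j+1}=U_j\cap U_{j+1}$ gives

$$
n_{j+1}|m_j-m_{j+1}|\le\Omega_{T,j}+\Omega_{T,j+1}.
$$

Hence $\sum_{t\ge1}\ell_t(\pi_t-\pi_{t+1})_+\le2\Omega_T$. Setting $\pi_t=0$ after time $T$ does not increase this sum, since

$$
\ell_T\pi_T\le\sum_{t\ge T}\ell_t(\pi_t-\pi_{t+1})_+.
$$

Equations (9) and (13) now give, for every $C>0$,

$$
K_T(C\ell)\le(1+\tau+2c_1C)\,\Omega_T.
$$

If $H(x_t)=O(\ell_t)$, there is a constant $C$ with $Y_{1/2}(x_t)\le C\ell_t$ for all $t\ge1$. By (7) and Lemma 1,

$$
\sum_{t=1}^T\gamma_t(q_t-1)\le2K_T(C\ell)=O(\Omega_T).
$$

Thus $\Omega_T=o(\Gamma_T)$ implies (11).

**Necessity.** Choose a parity of $j$ whose terms sum to at least $\Omega_T/2$. The windows $U_j$ of this parity are disjoint. In each one, order the indices by $\gamma_t^T$, breaking ties arbitrarily. Assign $\sigma_t=1$ to the top $\lfloor|U_j|/2\rfloor$ indices and $\sigma_t=-1$ to the bottom $\lfloor|U_j|/2\rfloor$ indices. Set $\sigma_t=0$ everywhere else.

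On each chosen window, $\sum\sigma_t=0$ and $\sum\sigma_t\gamma_t^T=\Omega_{T,j}$. Also $|U_j|/2\le3n_j/2\le2\ell_t$ for $t\in U_j$. It follows that

$$
\Bigl|\sum_{i\le t}\sigma_i\Bigr|\le2\ell_t,\qquad \sum_{t=1}^T\sigma_t\gamma_t\ge\frac{\Omega_T}2.
$$

Let $0<\eta\le\eta_0:=\min\{1/4,\tfrac12\log(1/b)\}$. Put $y_0=0$ and

$$
y_t=\eta\Bigl(2\ell_t+\sum_{i\le t}\sigma_i\Bigr)\qquad(t\ge1).
$$

Then $0\le y_t\le\ell_t$ and $y_t-y_{t-1}\ge\eta\sigma_t>\log b$, so $y$ is feasible in (14) for the envelope $\ell$. The function $\Phi_1$ is increasing and has bounded second derivative on $[-\eta_0,\eta_0]$. Taylor's theorem gives a constant $C_b$, depending only on $b$, such that

$$
K_T(\ell)\ge\frac{c_1\eta}2\,\Omega_T-C_b\eta^2\,\Gamma_T.
$$

If $\limsup_T\Omega_T/\Gamma_T>0$, a sufficiently small fixed $\eta$ gives $\kappa(\ell)>0$. When $\ell$ is unbounded, Theorem 3(a) supplies a ratio sequence with $H(x_t)\le1+\ell_t$ and $\bar q_1>1$. When $\ell$ is bounded, $\kappa(\max_t\ell_t)\ge\kappa(\ell)>0$, and Theorem 3(b) supplies a bounded ratio sequence with $\bar q_1>1$. In both cases (11) fails.

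**Bounded ratios.** Take $\ell_t\equiv1$. The sufficiency argument covers all bounded ratio sequences, and the counterexample just constructed is bounded. In this case

$$
\Omega_T=\sum_{t<T}|\gamma_{t+1}-\gamma_t|+\gamma_T.
$$

Since $\gamma_T\le\gamma_1+\sum_{t<T}|\gamma_{t+1}-\gamma_t|$ and $\Gamma_T\to\infty$, the condition $\Omega_T=o(\Gamma_T)$ is equivalent to (12). □
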